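# On the Gambler's Problem: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1 The Gambler's Problem through the Last Binary Digit

A gambler makes even-money bets at unfavorable odds, hoping to reach a target before going broke. Sutton and Barto use this game as an example in [SB18], Chapter 4, and probabilists know it as red-and-black [DS65]. The manuscript [Gam19] and the later paper [WLLC20] express its optimal value function as a series in the binary digits of the gambler's capital. We give a short, self-contained proof of that formula for all discount factors at once.

The game is an MDP with states $s\in[0,1]$ and bets $a\in[0,\min(s,1-s)]$. Each round is independently lost with probability $p$, leading to $s-a$, or won with probability $q=1-p$, leading to $s+a$. The states $0$ and $1$ allow only the zero bet, so they are absorbing. Let $T$ be the first time at which the state is $1$, with $T=\infty$ if there is none. The return is $\gamma^T$, where $\gamma^0=1$ and $\gamma^\infty=0$ for every $0\le\gamma\le1$. The optimal value of a state is the supremum of $\mathbb E[\gamma^T]$ over all policies, which may be randomized and may depend on the history. *Bold play* is the policy that always bets $\min(s,1-s)$. Binary representations are chosen not to end in an infinite string of ones.

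**Theorem 1.** *Let $0\le\gamma\le1$ and $1/2\le p\le 1$. The optimal state-value function is given by $v(1)=1$ and*

$$v(s)=\sum_{i=1}^{\infty}(1-p)\gamma^i b_i\prod_{j=1}^{i-1}\big((1-p)+(2p-1)b_j\big)$$

*for $s=0.b_1b_2\ldots_{(2)}\in[0,1)$. Bold play attains this value.*

The optimality of bold play is due to Dubins and Savage [DS65] for $\gamma=1$ and to Klugman [Klu77] for $\gamma<1$. The simplest earlier proof we know is the Dubins–Savage induction, presented for $\gamma=1$ in [Bil95, Section 7] and [Sie08]. It uses the recursion on the *first* binary digit, which has one formula below $1/2$ and another above. The induction therefore has four cases, according to where $1/2$ lies among $s-a$, $s$ and $s+a$. The two middle cases require unfolding the recursion again and splitting further. A continuity argument then passes from dyadic to real states, and a verification argument passes from the Bellman inequality to optimality. A variant with a deadline, credited to Dvoretzky in [DS65] and presented in [Ros83], avoids continuity but keeps the cases. The proofs in [Gam19, WLLC20] use a four-case induction, continuity estimates, and a uniqueness theorem for the Bellman equation.

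We keep the deadline and use the recursion on the *last* digit. The position of $1/2$ then plays no role, and the whole case analysis is replaced by one regrouping of four terms. No continuity, martingale or uniqueness argument is needed.

The three claims below are known as statements, and Claim 4 has its classical proof. Splitting integers by parity is a familiar device for digit sums and divide-and-conquer recurrences, where balanced splits are known to be extremal. See McIlroy [McI74], and Hwang, Janson and Tsai [HJT22, Appendix C] for weighted recurrences of the kind in Claim 2. What we add is the regrouping proof of Claim 2 and its use for the gambler, which we have not seen elsewhere. No cited result is used in the proof.

Let $B_i=1$ if round $i$ is lost and $B_i=0$ if it is won, with the coin still tossed after absorption. Read the first $n$ outcomes as a binary integer $X_n$, so that $X_0=0$ and $X_{n+1}=2X_n+B_{n+1}$. For integers $m\ge0$ put

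$$F_n(m)=\mathbb P(X_n<m),\qquad m^-=\lfloor m/2\rfloor,\qquad m^+=\lceil m/2\rceil .$$

Each $F_n$ is nondecreasing, and $m^-$ and $m^+$ count the odd and the even integers in $[0,m)$, respectively. Conditioning on the last digit $B_{n+1}$ gives

$$F_{n+1}(m)=pF_n(m^-)+qF_n(m^+).\tag{1}$$

The main step says that no other split of $m$, with the smaller part weighted by $p$, does better than this balanced one.

**Claim 2.** *For all integers $n\ge0$ and $0\le k\le \ell\le2^n$,*

$$pF_n(k)+qF_n(\ell)\le F_{n+1}(k+\ell).$$

*Proof.* We use induction on $n$. When $\ell-k\le1$, equality holds by (1), and this covers $n=0$. So let $n\ge1$ and $k<\ell$, and write $F=F_{n-1}$ and $m=k+\ell$.

The numbers $x=m^--\ell^-$ and $y=m^+-\ell^+$ count the odd and the even integers among the $k$ consecutive integers in $[\ell,m)$. Hence they are $k^-$ and $k^+$ in some order. Since $p\ge q$ and $F(k^-)\le F(k^+)$, equation (1) gives $F_n(k)\le pF(x)+qF(y)$. Therefore

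$$\begin{aligned}
pF_n(k)+qF_n(\ell)
&\le p\,[\,pF(x)+qF(y)\,]+q\,[\,pF(\ell^-)+qF(\ell^+)\,]\\
&= p\,[\,pF(x)+qF(\ell^-)\,]+q\,[\,pF(y)+qF(\ell^+)\,]\\
&\le pF_n(m^-)+qF_n(m^+)\\
&=F_{n+1}(m).
\end{aligned}$$

The second inequality is the induction hypothesis. It applies because $k<\ell\le 2^n$ implies $x,y\le k^+\le \ell^-\le \ell^+\le2^{n-1}$. □

**Claim 3.** *From any state $s$, every policy satisfies $\mathbb P(T\le n)\le F_n(\lfloor2^ns\rfloor)$ for all $n\ge0$.*

*Proof.* For $n=0$, both sides are the indicator of $s=1$. Assume the claim for $n$, and condition on the first bet $a$. Put $k=\lfloor2^n(s-a)\rfloor$ and $\ell=\lfloor2^n(s+a)\rfloor$. After the first round the gambler follows some policy from $s-a$ or from $s+a$. So the conditional probability of $T\le n+1$ is at most

$$pF_n(k)+qF_n(\ell)\le F_{n+1}(k+\ell)\le F_{n+1}(\lfloor2^{n+1}s\rfloor),$$

by Claim 2 and because $k+\ell$ is an integer not exceeding $2^{n+1}s$. □

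**Claim 4.** *Let $T^*$ be the time $T$ under bold play from $s=0.b_1b_2\ldots_{(2)}<1$. For $n\ge0$ and $i\ge1$,*

$$\mathbb P(T^*\le n)=F_n(\lfloor2^ns\rfloor),\qquad 
\mathbb P(T^*=i)=q\,b_i\prod_{j=1}^{i-1}\big(q+(p-q)b_j\big).$$

*Proof.* If $b_1=0$, a loss leads to $0$ and a win to $2s$. If $b_1=1$, a loss leads to $2s-1$ and a win to $1$. Thus the next state is $1$ if $B_1<b_1$, is $0$ if $B_1>b_1$, and is $0.b_2b_3\ldots_{(2)}<1$ if $B_1=b_1$.

Repeating this, $T^*=i$ exactly when $B_j=b_j$ for all $j<i$ and $B_i<b_i$. This event has the stated probability. It occurs for some $i\le n$ exactly when $X_n$ is smaller than the binary integer $b_1\ldots b_n$, which is $\lfloor2^ns\rfloor$. □

*Proof of Theorem 1.* At $s=1$ we have $T=0$, so the value is $1$. For $s<1$, Claims 3 and 4 show that bold play maximizes $\mathbb P(T\le n)$ for every $n$. The expected return $\mathbb E[\gamma^T]$ equals $(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb P(T\le n)$ when $\gamma<1$, and $\lim_n\mathbb P(T\le n)$ when $\gamma=1$. So bold play maximizes it too. By Claim 4, the maximum is $\sum_{i\ge1}\gamma^i\,\mathbb P(T^*=i)=v(s)$. □

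Bold play never bets zero at a nonterminal state, so the theorem also holds when such bets are forbidden, as they are in [WLLC20].

## 2 The Bellman Equation for the Gambler's Problem

In [Gam19], Theorem 1 is deduced from the Bellman equation. Here the equation is a consequence of the theorem.

**Corollary 5.** *For $0<s<1$,*

$$v(s)=\max_{0<a\le\min(s,1-s)}\ \big(p\gamma\,v(s-a)+q\gamma\,v(s+a)\big),$$

*and the maximum is attained at $a=\min(s,1-s)$.*

*Proof.* By Theorem 1, the expression being maximized is the value of betting $a$ once and playing boldly afterwards. It is therefore at most $v(s)$. For $a=\min(s,1-s)$ this policy is bold play itself, so equality holds. □

Arguing in the opposite direction requires singling out $v$ among the solutions of the equation. For $\gamma=1$ the boundary values and the bound $f\le1$ do not suffice, since the indicator $f$ of $(0,1]$ is also a solution. The other solutions are studied in [WLLC20], and Theorem 1 does not depend on their classification.

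## References

The descriptions of the books [Bil95], [DS65] and [Ros83] are given from memory.

[Bil95] Patrick Billingsley. *Probability and Measure*, third edition. Wiley, 1995.

[DS65] Lester E. Dubins and Leonard J. Savage. *How to Gamble If You Must: Inequalities for Stochastic Processes*. McGraw-Hill, 1965.

[Gam19] On the Gambler's problem. Manuscript, April 2, 2019.

[HJT22] Hsien-Kuei Hwang, Svante Janson, and Tsung-Hsi Tsai. Identities and periodic oscillations of divide-and-conquer recurrences splitting at half. arXiv:2210.10968, 2022.

[Klu77] Stuart Klugman. Discounted and rapid subfair red-and-black. *Annals of Statistics*, 5(4):734–745, 1977.

[McI74] M. D. McIlroy. The number of 1's in binary integers: bounds and extremal properties. *SIAM Journal on Computing*, 3(4):255–261, 1974.

[Ros83] Sheldon M. Ross. *Introduction to Stochastic Dynamic Programming*. Academic Press, 1983.

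[SB18] Richard S. Sutton and Andrew G. Barto. *Reinforcement Learning: An Introduction*, second edition. MIT Press, 2018.

[Sie08] Kyle Siegrist. How to gamble if you must. *Journal of Online Mathematics and its Applications*, 8, 2008.

[WLLC20] Baoxiang Wang, Shuai Li, Jiajin Li, and Siu On Chan. The Gambler's problem and beyond. In *International Conference on Learning Representations*, 2020. arXiv:2001.00102.
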